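# Backpressure for Tagged Query Streams: Full Capacity and the Price of Joins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks that answer streams of queries by computing on remote data, where only packets with the same query tag may be combined. For a sum of two sources, Destounis, Paschos and Koutsopoulos gave a backpressure policy that uses dummy packets and sustains a fraction $1/(1+\epsilon_B)$ of capacity. For general computation DAGs, the best guarantee we know is rate stability under central control.

We assume free control messages between neighbours and bounded second moments of arrivals. For i.i.d. arrivals and capacities, we give a policy without dummy packets that is strongly stable for every DAG at every load $\rho<1$, with mean backlog $O(1/(1-\rho))$. It is distributed when links do not interfere. With bounded arrivals and an occasional central step, the bound becomes polynomial in the size of the DAG.

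A variant stays stable when the statistics change arbitrarily, provided that every slot has a fixed slack. In that setting, for a fixed computation tree of Strahler number $h\ge2$, on directed networks with $V$ nodes and bounded capacities, the best worst-case backlog of a causal policy is $\Omega(V^{h/2})$ and $O(V^{h+7})$. We also show that the dummy-free policy conjectured to be optimal by Destounis et al. can be unstable when packets leave their queues in arbitrary order, as its definition permits.

## I. Introduction

A query in an edge or cloud network draws data from several places, combines them at intermediate nodes, and returns a result. The controller must choose where to compute, how to route, and which packets to serve. Backpressure (BP) solves such problems when the packets in a queue are interchangeable. Query packets are not, because each must meet the other packets of its own query.

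Destounis, Paschos and Koutsopoulos [1] studied this constraint for the sum $x_1+x_2$. They bounded the query rate by a flow value $\lambda^*$. Their main result [1, Theorem 5] states that a policy $\pi_3$ is strongly stable for $\lambda<\lambda^*/(1+\epsilon_B)$, where $\epsilon_B>0$ sets the amount of dummy traffic. They conjectured that a simpler policy $\bar\pi_3$, with no dummy traffic, is stable for all $\lambda<\lambda^*$.

This paper addresses two questions. Can one local policy sustain *every* rate below capacity, for *every* computation? If so, how much backlog does the matching of tags make unavoidable?

### A. Motivating Example

Suppose that a node holds 100 packets from each of two sources. Depending on their tags, it can produce 100 sums or none. Its queue lengths therefore say little about the work it can do.

Now let $x_2$ stay at its source until $x_1$ has stopped at a computation node $n$. A query then passes through four stages:

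1. $x_1$ travels to some computation node $n$.
2. A control message with the tag and the name of $n$ travels to source 2.
3. $x_2$ travels to $n$, where the sum is computed.
4. The result travels to the destination.

Only one object moves at a time. Two queries with the same stage, position and $n$ need the same remaining work, so they are interchangeable and BP applies.

For $(x_1+x_2)(x_3+x_4)$ we must remember two places, and deeper expressions need more. The number of queues then grows as a power of the network size. We show that, in changing networks, the backlog of every causal policy can be forced to grow in the same way.

### B. Related Work

Static packings of embeddings are studied in [3], and dynamic aggregation of data from all nodes in [4]. For chains of functions, which have no joins, throughput-optimal control on a layered graph is given in [5], [6]. The virtual-queue method of [7] was extended to joins of two pipelines in [8].

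The closest result is that of Li et al. [2], which covers arbitrary DAGs, random links and interference. A central controller picks a minimum-cost embedding for each query. For bounded i.i.d. arrivals, the virtual queues are strongly stable and the physical queues are rate stable. Rate stability allows the number of waiting queries to grow without bound, so it is weaker than the criterion of [1].

Several of our tools are borrowed. BP and its drift analysis come from [9], [10], and its tolerance of non-stationary inputs is well known [11]. DAG jobs have been reduced to serial ones before, when results are broadcast [12] and for maximum-pressure control of tasks that share resources [13]. Our construction adds the locations of waiting packets to the layered graph of [5], [6]. Our evaluation order for trees is the one used in register allocation [14]. Instability of max-weight rules that ignore downstream queues is shown, in a different model, in [15].

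### C. Our Contribution

- **Full capacity (Theorem 2).** For i.i.d. arrivals with finite variance and i.i.d. capacities, one policy is strongly stable at every load $\rho<1$, for any DAGs. This removes the factor $1+\epsilon_B$ and the dummy packets from [1], and strengthens the rate stability of [2]. The backlog has the optimal order $1/(1-\rho)$.
- **Polynomial backlog (Theorem 3).** If arrivals are also bounded and a central controller is available, as in [2], the long-run bound is polynomial in the sizes of the network and the DAGs.
- **The conjecture (Theorem 4).** Policy $\bar\pi_3$ is unstable below $\lambda^*$ under one of the packet orders that it permits. Its first-in-first-out version remains open.
- **The price of joins (Theorems 5 and 6).** We extend stability to non-stationary networks with slack in every slot. For a tree of Strahler number $h\ge2$, the optimal worst-case backlog on directed networks with bounded capacities is $V^{\Theta(h)}$.

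Section II gives the model. Section III treats i.i.d. networks, Section IV treats non-stationary ones, and Section V concludes. The longer proofs are in the Appendix.

## II. Model and Problem Statement

### A. Network, Resources and Query Streams

The network has $V$ nodes and is connected when directions are ignored. A link is either one-way, or two-way with capacity shared by both directions. The links and the processors of the nodes are the *resources*. There are $J$ of them.

In slot $t$, a nonempty set $\mathcal R(t)$ of nonnegative integer capacity vectors is revealed, and the policy picks one vector $R(t)$. The entries of each vector sum to at most a known integer $\bar R\ge1$. Without interference, $\mathcal R(t)$ has one element.

As in [1], [2], control traffic is not charged. Neighbours may exchange queue lengths and tags in both directions, even when their link has no data capacity.

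There are $S$ streams, and $A_s(t)$ queries of stream $s$ arrive in slot $t$. The system starts empty. With $\mathcal F_t$ denoting the history before slot $t$, we assume
$$\mathbb E\Big[\big(\textstyle\sum_sA_s(t)\big)^2\,\Big|\,\mathcal F_t\Big]\le A_2<\infty .$$

### B. Operations and Embeddings

Each stream has a computation DAG with at most $K$ edges and no isolated vertices. Its *inputs* (no incoming edges) and *outputs* (no outgoing edges) are pinned to network nodes. The other vertices are *operations*. There is at least one, and each has a set of allowed nodes.

Each DAG edge stands for one packet. An arriving query creates the packets that leave its inputs. An operation uses one unit of processor capacity, needs all its incoming packets at one node with one tag, and creates its outgoing packets. A hop uses one unit of link capacity. A packet created or received in one slot is usable from the next.

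An *embedding* $b$ assigns an allowed node to each operation and a connecting path to each DAG edge. Let $a_b$ be its vector of resource use. A query is *answered* when one execution of its DAG has delivered all outputs. Erasing loops shows that this execution has used at least $a_b$ for some $b$. Policies may copy packets and abandon executions.

Order the DAG edges $e_1,e_2,\dots$ so that the edges into each vertex precede those out of it. An operation is *open in phase $i$* if it is incident both to an edge of index less than $i$ and to one of index at least $i$. Fix an order that minimizes the largest number of open operations. The *width* $w$ is this number, maximized over streams.

A *computation tree* has one output, with one incoming edge, and every other vertex has one outgoing edge. It *contains* a rooted tree if it has a subdivision of that tree as a subgraph, with edges directed towards the root. Its *Strahler number* is the largest $h$ such that it contains the complete binary tree with $h$ levels.

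**Lemma 1.** *A computation tree with $\ell$ inputs and Strahler number $h$ has $w\le h\le1+\log_2\ell$.*

The *basic model* is that of [1]: one i.i.d. stream computing $x_1+x_2$, two-way links, $N_C$ computation nodes, and fixed positive capacities.

### C. Queueing Model

Each query has one control token, its *baton*, which escorts the packets $e_1,e_2,\dots$ in turn. The baton's state is $(i,p,k,\text{free})$ or $(i,p,k,\text{loaded})$. Here $i$ is the phase, $p$ assigns allowed nodes to the operations open in phase $i$, and $k$ is the baton's position.

The states and an *exit* are the vertices of the stream's *relay graph*, whose arcs are as follows.

- **Walk.** A free baton moves to a neighbouring node.
- **Pick up.** A free baton becomes loaded if $k$ is the node of the tail of $e_i$. That tail is an input or an open operation, so its node is known.
- **Carry.** A loaded baton crosses a link together with packet $e_i$.
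- **Drop.** A loaded baton leaves its packet at $k$. If the head $v$ of $e_i$ is an output or is open, $k$ must be its node. Otherwise $k$ must be allowed for $v$, and it becomes the node of $v$. If $e_i$ is the last edge into an operation, the operation is executed. The baton enters phase $i+1$ free, remembering only the operations open in that phase. After the last phase it enters the exit.

Carry arcs belong to their link, and drop arcs that execute an operation belong to the processor at $k$. These are *data arcs*. Every other arc is a *control arc* of the node where it starts. New batons appear at the *entry*, which is the free state of phase 1 at the node of the tail of $e_1$.

Node $k$ keeps a queue for each state $\sigma$ with position $k$. Its length is $Q_\sigma(t)$, and exits have length 0. We write $Z_s(t)$ for the entry queue of stream $s$. The total number of states is
$$M\le2SKV^{w+1}.$$
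In the basic model each node keeps $4N_C+2$ queues.

**Lemma 2.**

1. *A baton can traverse any arc out of its state, given one unit of the arc's resource if it is a data arc. When the baton reaches the exit, its query is answered.*
2. *Each embedding $b$ has a simple path from entry to exit whose data arcs use exactly $a_b$.*
3. *A simple path has at most $2KV$ states, at most $KV$ data arcs, and at most $2K$ control arcs of any one node.*

We use unit steps for brevity. A step that needs several units of a resource, as in [2], can be replaced by that many consecutive arcs. This changes only the size bounds.

### D. Problem Formulation

Policies are causal and may be randomized. Let $N(t)$ be the number of unanswered queries at the start of slot $t$, and put
$$\bar N=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb EN(t).$$
The system is *stable* if $\bar N<\infty$. An execution in the relay graph holds at most $K$ packets, so this gives strong stability of the packet queues as well.

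The possible mean capacity vectors in slot $t$ form the set
$$\mathcal C_t=\sum_{\mathcal R}\mathbb P(\mathcal R(t)=\mathcal R\mid\mathcal F_t)\operatorname{conv}\mathcal R .$$
Let $\Lambda_t$ be the set of rate vectors $x$ for which there exist $z_b\ge0$ and $y\in\mathcal C_t$ with
$$\sum_{b\text{ of stream }s}z_b=x_s\quad\text{for all }s,\qquad\sum_bz_ba_b\le y. \tag{1}$$
Put $\lambda(t)=\mathbb E[A(t)\mid\mathcal F_t]$. We seek policies that keep $\bar N$ small without knowing $\lambda(t)$ or $\Lambda_t$.

## III. I.I.D. Arrivals and Capacities

In this section the pairs $(A(t),\mathcal R(t))$ are i.i.d., so we write $\lambda$, $\mathcal C$ and $\Lambda$. The *load* $\rho$ is the least number with $\lambda\in\rho\Lambda$. In the basic model, path decomposition of the flows in [1, Theorem 4] gives $\Lambda=[0,\lambda^*]$, so $\rho=\lambda/\lambda^*$.

### A. Query Rate Upper Bound

The first part of the next theorem is known [1], [2]. The second is a standard comparison with a single server.

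**Theorem 1.** *Stability requires $\lambda\in\Lambda$. In the basic model with $\lambda<\lambda^*$, every policy has*
$$\bar N\ge\frac{\operatorname{Var}A(t)}{2(\lambda^*-\lambda)}-\frac{\lambda^*}2 .$$

*Proof.* Let $Tz_b$ be the expected number of queries answered through $b$ before slot $T$. Then $\sum_bz_ba_b\le\frac1T\sum_{t<T}\mathbb ER(t)\in\mathcal C$. Stability gives $\mathbb EN(T)/T\to0$ along a subsequence. Since $\Lambda$ is closed, $\lambda\in\Lambda$.

In the basic model, at most $\lambda^*\tau$ queries can both arrive and be answered within $\tau$ given consecutive slots. Hence $N(t)\ge Y(t)$, where
$$Y(0)=0,\qquad Y(t+1)=[Y(t)+A(t)-\lambda^*]^+ . \tag{2}$$
The mean of $Y(t)$ increases to its stationary value. Kingman's identity [16] states that in steady state $2(\lambda^*-\lambda)\mathbb EY=\mathbb E(A-\lambda^*)^2-\mathbb EI^2$, where $I$ is the unused service. The claim follows from $0\le I\le\lambda^*$ and $\mathbb EI=\lambda^*-\lambda$. ∎

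### B. Achieving the Maximum Query Rate

Delete the resources that almost surely have no capacity, together with their arcs. Then delete the states that cannot reach an exit. In the basic model no state is deleted.

Each node treats its control arcs as one extra resource of capacity $C_0=(2K+2)\bar R$. The *relay policy* $\pi_{\rm R}$ acts as follows in each slot.

- **Weights.** The pressure of an arc $\sigma\to\sigma'$ is $Q_\sigma-Q_{\sigma'}$. The weight of a resource is the largest pressure among its arcs, or 0 if none is positive. Let $W$ be the vector of link and processor weights.
- **Scheduling.** Choose $R(t)\in\mathcal R(t)$ to maximize $\langle W,R(t)\rangle$.
- **Routing and computation.** Each resource of positive weight offers its whole capacity to an arc of largest pressure. Each queue sends as many batons as it can, up to the offers. Any batons may be chosen.

Without interference the scheduling step is void, and all decisions use only queue lengths at adjacent nodes.

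Let $\mu>0$ be the least value of $\mathbb E\max_{R\in\mathcal R(t)}R_e$ over the remaining links and processors $e$. Put
$$\gamma=1+KV/\mu,\qquad D=\bar R+VC_0,\qquad B=2D^2+A_2 .$$
The main result of this section is the following.

**Theorem 2.** *For every load $\rho<1$ and every $T\ge1$, policy $\pi_{\rm R}$ satisfies*
$$\frac1T\sum_{t<T}\mathbb EN(t)\le\frac{\gamma MB}{1-\rho}.$$
*In particular, in the basic model it is stable for every $\lambda<\lambda^*$.*

The proof uses a drift lemma that does not need the i.i.d. assumption. Let $W_0$ be the sum of the control weights of all nodes, and define
$$L=\tfrac12\sum_\sigma Q_\sigma^2,\qquad\Theta=\max_{y\in\mathcal C_t}\langle W,y\rangle+C_0W_0 .$$

**Lemma 3.** *Apply the three rules above to any subgraphs of the relay graphs, possibly with extra control arcs. Then*
$$\mathbb E[L(t+1)-L(t)\mid\mathcal F_t]\le B+\sum_s\lambda_s(t)Z_s-\Theta. \tag{3}$$
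*If $x$ satisfies (1) and the path of every embedding with $z_b>0$ is present, then*
$$\sum_sx_sZ_s\le\Theta-2\bar RW_0 . \tag{4}$$

*Proof of Theorem 2.* By (4), $\sum_s\lambda_sZ_s\le\rho\Theta$. Each state $\sigma$ has a simple path to an exit, and the pressures along it sum to $Q_\sigma$. Also $\mu W_e\le\max_{y\in\mathcal C}\langle W,y\rangle$ for each link or processor $e$. Lemma 2(3) therefore gives
$$Q_\sigma\le KV\max_eW_e+2KW_0\le\gamma\Theta .$$
Thus $N\le\gamma M\Theta$, and (3) yields
$$\mathbb E[L(t+1)-L(t)\mid\mathcal F_t]\le B-\frac{1-\rho}{\gamma M}N(t). \tag{5}$$
Take expectations and sum over $t<T$, using $L(0)=0$. ∎

By Theorem 1, the order $1/(1-\rho)$ cannot be improved.

### C. Achieving Polynomial Backlog for Every DAG

The factor $M$ is exponential in the width. A central controller can remove this dependence by estimating the statistics and keeping only a few paths. Sources now retain their inputs until the query is answered. The *pruned policy* $\pi_{\rm P}$ does the following at the times $t_j=2^{2^j}$, $j\ge0$.

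- **Estimation.** Form $\hat\lambda$ and $\hat\Lambda$ from the empirical arrival rates and the empirical frequencies of the capacity sets.
- **Pruning.** Find the least $\hat\rho$ with $\hat\lambda\in\hat\rho\hat\Lambda$, and a corresponding solution of (1) with at most $S+J$ positive rates $z_b$. A basic solution, with $y$ fixed, has this property.
- **Operation.** Return all batons to their entries. Until $t_{j+1}$, run $\pi_{\rm R}$ on the union of the paths of the selected embeddings.

The policy idles before $t_0$, and during any period for which no finite $\hat\rho$ exists.

**Theorem 3.** *If arrivals are bounded and $\rho<1$, then under $\pi_{\rm P}$*
$$\bar N\le\frac{4\gamma KV(S+J)B}{1-\rho}.$$

The numerator is polynomial in $V,J,K,S,\bar R,A_2$ and $1/\mu$, whatever the DAGs are. The controller intervenes $O(\log\log T)$ times in $T$ slots. The proof is in Appendix C.

### D. Discussion on $\bar\pi_3$

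With one computation node $n$, policy $\bar\pi_3$ of [1, Section IV-C] has three packet classes: two of raw data and one of results. Each link serves a class with the largest absolute backlog difference, from the longer queue to the shorter. Raw backlogs count as zero at $n$, and results leave at the destination. Node $n$ combines as many matching pairs as it can and puts the results directly in its network queue. As in $\pi_3$, any packets of the chosen class may be sent.

**Theorem 4.** *The basic model has an eight-node instance with $\lambda^*=1$, a rule for choosing packets within queues, and a number $\lambda_0<1$ with the following property. If $A(t)\in\{0,2\}$ has mean $\lambda\in(\lambda_0,1)$, then under $\bar\pi_3$*
$$\liminf_{t\to\infty}\mathbb EN(t)/t>0 .$$

The rule first delivers packets with different tags from the two sources, and then delivers their partners. This creates a burst of results, which pushes back onto the links that the raw data need. Appendix D gives the proof.

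The conjecture thus fails in the generality in which $\bar\pi_3$ is defined. Our rule is adversarial, and we make no claim about first-in-first-out service. Theorem 2 holds for every order of service.

## IV. Non-Stationary Arrivals and Capacities

We now let the law of $(A(t),\mathcal R(t))$ depend arbitrarily on time and on the past. The system has *slack* $\epsilon>0$ if, almost surely,
$$\lambda(t)+\epsilon\mathbf 1\in\Lambda_t\qquad\text{for all }t .$$

### A. Backlog Lower Bound

Theorem 3 has no analogue in this setting. The next bound applies even to centralized policies that know the law of the capacities, copy packets and repeat computations.

**Theorem 5.** *Let a computation tree with $K$ edges contain the complete $r$-ary tree with $h$ levels, where $r,h\ge2$, and put $\nu=(r^h-1)/(r-1)$. For all integers $c,g\ge2$ there is an instance for this tree with the following properties.*

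1. *It has $V\le33c\nu^2g^r$ nodes, one-way links, no interference, and capacities at most $cK$.*
2. *One query arrives per slot. The capacities are random and independent of the policy, and those of each slot support rate $c$. In particular, the slack is $c-1$.*
3. *Every causal policy has*
$$\bar N\ge\frac18\,g^{(r-1)h}\ge\frac18\Big(\frac V{33c\nu^2}\Big)^{(1-1/r)h}.$$

In the construction, each join has many possible sites, of which one is reachable at a time. Sites change more slowly near the root. To complete a join, a query needs either an old site to become reachable again, or all $r$ branches to finish before the present site changes. Both events are rare at every level. Appendix E gives the proof.

### B. Achieving Stability under Slack

Policy $\pi_{\rm R}'$ is $\pi_{\rm R}$ with two changes.

- **No deletion.** All resources and states are kept.
- **Restart.** Each state with position $k$ gets a control arc to the free state of phase 1 at $k$, unless it is that state. A baton that takes this arc starts a new execution.

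Sources retain their inputs until the query is answered, and control messages delete the packets of abandoned executions. Restarts let a query escape from a place whose links never return.

**Theorem 6.** *For any DAGs, if the system has slack $\epsilon$, then for every $T\ge1$ policy $\pi_{\rm R}'$ satisfies*
$$\frac1T\sum_{t<T}\mathbb EN(t)\le\frac{MB}\epsilon\le\frac{2SKV^{w+1}B}\epsilon .$$

*Proof.* From any state $\sigma$ of stream $s$, a restart followed by a simple walk reaches the entry. This path has no data arcs and at most two control arcs of each node, so $Q_\sigma\le Z_s+2W_0$. Every embedding uses some capacity, so $\epsilon\le\bar R$. Apply (4) with $x=\lambda(t)+\epsilon\mathbf1$ and substitute in (3):
$$\mathbb E[L(t+1)-L(t)\mid\mathcal F_t]\le B-\epsilon\sum_sZ_s-2\bar RW_0\le B-\epsilon\max_\sigma Q_\sigma\le B-\frac\epsilon MN(t).$$
Take expectations and sum over $t<T$. ∎

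### C. Discussion on $\pi_{\rm R}'$

Fix a tree of Strahler number $h\ge2$ and an integer $c\ge2$. Consider networks of at most $V$ nodes with no parallel links, capacities at most $cK$, one arrival per slot and slack $c-1$. Then we may take $\bar R=O(V^2)$, so $B=O(V^6)$. By Lemma 1 and Theorems 5 and 6, the best worst-case backlog is
$$\Omega(V^{h/2})\quad\text{and}\quad O(V^{h+7}).$$
For complete $r$-ary trees the lower exponent is $(1-1/r)h$. Hence no bound valid for all trees can have a coefficient of $h$ smaller than 1 in the exponent.

Now take the complete binary tree with $\ell$ inputs and set $c=2$, $g=\ell$. The network has $O(\ell^4)$ nodes, and every policy has $\bar N\ge\ell^{1+\log_2\ell}/8$. So no causal policy has backlog polynomial in the instance size, even when every slot offers twice the capacity needed.

## V. Conclusions

Moving the packets of a query one at a time, and remembering where the others wait, removes the tag constraint at no cost in throughput. Backpressure then gives strong stability at every load below capacity, for any computation DAG. The remembered locations enter the backlog bound as a power of the network size. That power can be removed under bounded i.i.d. inputs, but for trees it is unavoidable, up to a constant factor in the exponent, in changing directed networks.

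Three questions remain open: whether $\bar\pi_3$ is stable under first-in-first-out service, what the exact exponent is for binary trees, and whether Theorem 5 holds with two-way links.

## Appendix

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* The leaves of the contained binary tree lie in disjoint subtrees, so $\ell\ge2^{h-1}$.

At any vertex $v$, at most one child has a subtree with the same Strahler number as the subtree of $v$. Put that child first, if it exists. For each child $u$ in turn, list the edges of its subtree recursively and then the edge $(u,v)$.

In the phase of $(u,v)$, an open operation is either $u$ or an ancestor of $u$ whose first branch does not contain $u$. On the way from the root to $u$, the Strahler number falls at each such ancestor. There are therefore at most $h-1$ of them, and $w\le h$. ∎

*Lemma 2.* An operation is open from the phase after its first edge through the phase of its last edge. So all its packets are dropped and picked up at one node. Induction along the baton's path now gives the following in phase $i$:

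- the packets $e_1,\dots,e_{i-1}$ have been brought to the nodes of their heads;
- each operation whose incoming edges are all among these has been executed;
- packet $e_i$ is at $k$ if the baton is loaded, and at the node of its tail otherwise.

Thus every arc finds the packets it needs, and all outputs have been delivered at the exit. This proves (1).

For (2), in each phase walk along a simple path to the tail's node, pick up, follow the path given by $b$, and drop.

For (3), $p$ is constant within a phase. A simple path therefore visits at most one free and one loaded state per node and phase. Data arcs leave only loaded states. ∎

### B. Proof of Lemma 3

Let $O_\sigma$ be the service offered out of $\sigma$. Let $I_\sigma$ be the service offered into $\sigma$, plus the new arrivals if $\sigma$ is an entry. Then $Q_\sigma(t+1)\le[Q_\sigma-O_\sigma]^++I_\sigma$, so
$$Q_\sigma(t+1)^2\le Q_\sigma^2+O_\sigma^2+I_\sigma^2+2Q_\sigma(I_\sigma-O_\sigma).$$
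The total offered service is at most $D$. Hence $\frac12\sum_\sigma(O_\sigma^2+I_\sigma^2)$ has conditional mean at most $B$. By the choice of arcs,
$$\sum_\sigma Q_\sigma(I_\sigma-O_\sigma)=\sum_sA_s(t)Z_s-\langle W,R(t)\rangle-C_0W_0 .$$
The scheduling rule gives $\mathbb E[\langle W,R(t)\rangle\mid\mathcal F_t]=\max_{y\in\mathcal C_t}\langle W,y\rangle$. This proves (3).

For an embedding $b$ of stream $s$, sum the pressures along its path. Lemma 2 gives
$$Z_s\le\langle W,a_b\rangle+2KW_0 .$$
Multiply by $z_b$ and sum over $b$. Each embedding uses at least one unit of capacity, so $\sum_bz_b\le\bar R$. Therefore
$$\sum_sx_sZ_s\le\langle W,y\rangle+2K\bar RW_0\le\Theta-2\bar RW_0 .\qquad∎$$

### C. Proof of Theorem 3

Let $A_{\max}$ bound the total arrivals in a slot, and ignore streams of rate zero. Choose $\eta\in(0,1)$ with
$$\rho\Big(\frac{1+\eta}{1-\eta}\Big)^2\le\frac{1+\rho}2 .$$
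Call the period $[t_j,t_{j+1})$ *good* if every rate and frequency estimated at $t_j$ lies between $1-\eta$ and $1+\eta$ times its true value. This event is determined at $t_j$. There are finitely many estimates, so Hoeffding's inequality bounds the probability of a bad period by $C_1e^{-c_1t_j}$. The constants in this proof may depend on the instance, but not on $j$.

In a good period, $\hat\rho\le\rho\frac{1+\eta}{1-\eta}$. The true load, when only the selected embeddings may be used, is at most $\hat\rho\frac{1+\eta}{1-\eta}\le\frac{1+\rho}2$. The selected paths have at most $M'=2KV(S+J)$ states. Each of these states reaches an exit through resources of positive mean capacity. The derivation of (5) therefore gives
$$\mathbb E[L(t+1)-L(t)\mid\mathcal F_t]\le B-\theta N(t),\qquad\theta=\frac{1-\rho}{2\gamma M'} . \tag{6}$$
Here the value at the end of the period is taken before the batons are returned.

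We next bound the backlog at the times $t_j$, by the method of [17]. Within a good period, the Euclidean norm $\|Q\|$ has bounded increments and satisfies $\|Q\|\le N\le\sqrt{M'}\,\|Q\|$. By (6) and Jensen's inequality, its drift is at most $-\theta/2$ when $\|Q\|\ge2B/\theta$. A second-order expansion of the exponential then gives $\alpha>0$, $\beta\in(0,1)$ and $C_2$ with
$$\mathbb E\big[e^{\alpha\|Q(t+1)\|}\mid\mathcal F_t\big]\le\beta e^{\alpha\|Q(t)\|}+C_2 .$$
The period starts with $\|Q\|\le A_{\max}t_j$ and lasts $t_j^2-t_j$ slots. So the exponential moment at its end is bounded uniformly in $j$. A bad period contributes at most $C_1e^{-c_1t_j}A_{\max}^2t_j^4$ to $\mathbb EN(t_{j+1})^2$. Hence $\sup_j\mathbb EN(t_j)^2<\infty$.

After the batons are returned, $L(t_j)\le N(t_j)^2/2$. Sum (6) over the good periods up to time $T$. The bad periods add at most $\sum_jC_1e^{-c_1t_j}A_{\max}t_j^4<\infty$ to $\sum_t\mathbb EN(t)$. Thus
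$$\sum_{t<T}\mathbb EN(t)\le BT/\theta+O(\log\log T),$$
and $\bar N\le B/\theta$. ∎

### D. Proof of Theorem 4

*The instance.* Each source is joined to the computation node $n$ by its own path of three links, called an *arm*. One more link joins $n$ to the destination. All links have capacity 1 and the processor has capacity 2, so $\lambda^*=1$. Raw packets never enter the other arm. At most two pairs are completed per slot, so each pair is combined in the next slot.

A *miss* is a pair consisting of an arm link and a slot in which that link does not carry a raw packet towards $n$. Let $X(t)$ count the misses before slot $t$. Each answer needs six such crossings, so
$$\mathbb EN(t)\ge\tfrac16\mathbb EX(t)-(1-\lambda)t . \tag{7}$$

*The rule.* Order the tags by arrival and divide time into cycles. At the start of a cycle, let $q$ be the smaller of the numbers of raw packets in the two arms. Call an arm that attains it *small* and the other *large*.

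If $q<q_0$, where $q_0$ is fixed below, the cycle lasts one slot. Otherwise it is *long* and lasts $2q$ slots. In the first half of a long cycle, the raw queues of the large arm send their newest packet. In all other cases, queues send their oldest packet.

**Claim.** *There are absolute constants $\delta>0$ and $q_0$ with the following property. Suppose that in a long cycle, for every $\tau\le2q$, the number of arrivals in the first $\tau$ slots is within $\delta q$ of $\tau$. Then the cycle has at least $\delta q$ misses.*

*Proof.* Suppose it has fewer, and measure time from the start of the cycle. Write $\Delta=\delta q+1$. The constants in $O(\Delta)$ are absolute. A slot is *clean* if it has no miss. Tags are *old* if they arrived before the cycle, and *new* if they arrived in its first half.

*Step 1: oldest-first service.* Consider a half in which an arm serves oldest first. Let $U$ be an initial segment of the tags, all of which arrived before that half. Suppose that after two clean slots of the half, the node next to $n$ has no raw packet from $U$. Then the middle node had none one slot earlier, and the source had none two slots earlier. Nothing moves backwards in a clean slot, so the arm now has none.

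Consequently, in all but $O(\Delta)$ slots of the half, the arm either delivers a packet from $U$ or has none left.

*Step 2: the first half.* By Step 1, the small arm delivers all but $O(\Delta)$ of its $q$ old packets. It therefore delivers only $O(\Delta)$ new ones.

In the large arm, take the last clean slot $\tau<q$ in which the source sends no new packet, if there is one. The source then holds no new packet, so it sent one in at least $\tau-\delta q$ earlier slots. Thus it sends a new packet in all but $O(\Delta)$ slots of the half. If two clean slots of the half follow such a slot, a new packet reaches $n$ in the second of them. So the large arm delivers all but $O(\Delta)$ of the new packets, and only $O(\Delta)$ old ones.

*Step 3: the second half.* Apply Step 1 to the old tags in the large arm, and to the old and new tags together in the small arm. The large arm delivers $q-O(\Delta)$ old packets, and the small arm delivers $q-O(\Delta)$ new ones. By Step 2, all but $O(\Delta)$ of these find their partners at $n$. Hence $2q-O(\Delta)$ results are produced.

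At most $q$ results leave for the destination, and each result that enters an arm causes a miss. The result queue $P$ at $n$ therefore satisfies
$$P(2q)-P(q)\ge q-O(\Delta). \tag{8}$$

*Step 4: the BP rule.* Throughout the cycle the small arm holds at most $q+O(\Delta)$ raw packets. In a clean slot its three raw queues decrease towards $n$, so the one next to $n$ is at most $q/3+O(\Delta)$. Let $P'$ be the result queue at that node. The link to $n$ serves raw data in a clean slot, so
$$|P-P'|\le q/3+O(\Delta).$$
Now $P'$ changes only through misses, $P$ changes by $O(1)$ per slot, and there are clean slots within $O(\Delta)$ of both $q$ and $2q$. Hence $P(2q)-P(q)\le2q/3+O(\Delta)$. For small $\delta$ and large $q_0$, this contradicts (8). ∎

*Linear growth.* Increase $q_0$ so that $q_0\ge16/\delta^2$, and assume
$$0<1-\lambda<\min\{\delta/240,\ 1/(8q_0)\}.$$
Since $\operatorname{Var}A(t)\le1$, Kolmogorov's inequality shows that the hypothesis of the Claim holds with conditional probability at least $1-8/(\delta^2q)\ge1/2$. So the conditional expected number of misses in a long cycle is at least $\delta/4$ times its length.

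Each arm holds at least $Y(t)$ raw packets, with $Y$ as in (2). Here $Y$ is a reflected simple random walk whose stationary law is geometric with ratio $\lambda/(2-\lambda)$. The long-run fraction of slots with $Y<q_0$ is thus at most $2q_0(1-\lambda)<1/4$. For large $t$, the long cycles that start before $t$ therefore have expected total length at least $t/2$.

These cycles end by time $5t$, because $q\le2t$. Hence $\mathbb EX(5t)\ge\delta t/8$, and (7) gives
$$\mathbb EN(5t)\ge\big(\delta/48-5(1-\lambda)\big)t .$$
The coefficient is positive and $N$ has bounded increments, which proves the theorem. ∎

### E. Proof of Theorem 5

Put $\kappa=8c\nu$ and $m=g^{r-1}$.

*The network.* Take the subdivided $r$-ary tree, extend its leaves down to inputs, and add the path from its root to the output. Call the result the *skeleton*. The $\nu$ vertices that correspond to those of the $r$-ary tree are *main vertices*. Their levels run from 0 at the leaves to $h-1$ at the root.

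Each main vertex $v$ gets a group $G_v$ of $4\kappa g^r$ nodes. An operation on the skeleton is allowed exactly on $G_v$, where $v$ is the nearest main vertex at or below it. Each leaf input has its own source node, and the output has its own destination node. All vertices off the skeleton are placed on one further node $o$. In total, $V\le32c\nu^2g^r+\nu+2\le33c\nu^2g^r$.

There are one-way *switching links*

- from the source of each leaf $v$ to every node of $G_v$;
- from every node of $G_u$ to every node of $G_v$, whenever $u$ is a child of $v$ in the $r$-ary tree;
- from every node of the root's group to the destination.

Node $o$ has a permanent one-way link to every group node. Permanent links and processors have capacity $cK$.

*The capacities.* A *$k$-epoch* is an interval $[jm^k,(j+1)m^k)$. At the start of each $k$-epoch, every group of level $k$ draws an *active* node, uniformly and independently. The sources and the destination are always active. A switching link has capacity $c$ if both its ends are active, and 0 otherwise.

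In every slot, the active nodes and $o$ give an embedding that can be used at rate $c$. This proves (1) and (2).

*A necessary condition for progress.* Fix an $h$-epoch, of length $T=m^h$, and a query that arrives in it. The query *marks* a node when one of its packets enters that node over a switching link. Call the query *light* if it makes at most $\kappa$ transmissions over switching links during the $h$-epoch.

For a main vertex $v$, the *packet of $v$* is the packet on the last edge of the skeleton path from $v$ to the next main vertex, or to the output. Let $v$ have level $k$, and let $I$ be a $k$-epoch inside the $h$-epoch. Suppose that the query's packet of $v$ leaves $G_v$ during $I$. It must leave from the active node $x$. We claim that either

(a) $x$ was marked before $I$; or

(b) $k\ge1$ and, for each of the $r$ children $u$ of $v$, the packet of $u$ leaves $G_u$ during $I$.

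For $k=0$, the interval $I$ is one slot. The leaf's input must have reached $x$ earlier, so (a) holds. For $k\ge1$, no directed path joins two nodes of $G_v$, so operation $v$ was executed at $x$. The packet of each child $u$ has therefore entered $x$. It can do so only over a switching link from $G_u$. If (a) fails, all these entries occurred during $I$, which is (b).

*Reduction to independent events.* Before the draw for $I$, form a set $H_{v,I}\subseteq G_v$ of exactly $\kappa$ nodes. Take the first $\kappa$ nodes of $G_v$ that the query has marked, and add others by a fixed rule if there are fewer. Let $\xi_{v,I}=1$ if the new active node lies in $H_{v,I}$, and $\xi_{v,I}=0$ otherwise.

Each draw is uniform and independent of the past and of the simultaneous draws. So, whatever the policy does, the variables $\xi_{v,I}$ are independent, with $\mathbb P(\xi_{v,I}=1)=g^{-r}/4$.

Define events $E_{v,I}$ recursively. At level 0, put $E_{v,I}=\{\xi_{v,I}=1\}$. At level $k\ge1$, put
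$$E_{v,I}=\{\xi_{v,I}=1\}\ \cup\bigcap_{u\text{ child of }v}\ \bigcup_{I'\subset I}E_{u,I'},$$
where $I'$ ranges over the $m$ epochs of level $k-1$ in $I$. By (a), (b) and induction, if the query is light and its packet of $v$ leaves $G_v$ during $I$, then $E_{v,I}$ occurs.

The events for different children depend on disjoint sets of the variables $\xi$. The probability $\phi_k$ of an event of level $k$ therefore satisfies
$$\phi_0=\tfrac14g^{-r},\qquad\phi_k\le\tfrac14g^{-r}+(m\phi_{k-1})^r .$$
If $\phi_{k-1}\le g^{-r}/2$, then $(m\phi_{k-1})^r\le(2g)^{-r}\le g^{-r}/4$. Hence $\phi_k\le g^{-r}/2$ for every $k$.

To be answered, the query must send the root's packet out of the root's group. The $h$-epoch contains $m$ epochs of the root's level. So the probability that the query is light and is answered within the $h$-epoch is at most
$$m\phi_{h-1}\le\frac1{2g}\le\frac14 .$$

*Counting.* At most $2\nu$ switching links have positive capacity in a slot. The $h$-epoch thus has at most $2c\nu T$ transmissions over them, and at most $2c\nu T/\kappa=T/4$ of its queries are not light. In expectation, at most $T/2$ of its $T$ queries are answered within it.

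After $i$ slots of the $h$-epoch, the expected backlog is therefore at least $[i-T/2]^+$. The average of this over $i=1,\dots,T$ is at least $T/8$. The same holds in every $h$-epoch, so $\bar N\ge T/8=g^{(r-1)h}/8$. ∎
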